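\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Claim}{Claim}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent{\textbf{Proof }}}{$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{Quantum sampling of correlated strategies when the payoffs are unknown:
optimal protocols and an obstruction beyond Kitaev's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trusted mediator can draw a joint strategy from a prescribed distribution without knowing what the players want. Kerenidis and Zhang replaced the mediator by quantum communication and a checking stage, but their protocol is built from the payoff functions and may change the distribution. We ask how well a distribution can be sampled exactly when one protocol must resist all payoff functions at once. The players are computationally unbounded and speak in turns, and an abort is worth zero to a cheater.

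We show that for every finite distribution $p$, every number of players with positive weights summing to one, and every $\varepsilon>0$, there is a single protocol with the following property. If the honest players have total weight $\theta>0$, the others obtain at most $(1+\varepsilon)\|u\|_{L^{1/\theta}(p)}$, for every nonnegative payoff function $u$. These bounds meet Kitaev's product lower bound for all $u$ simultaneously. In particular, we obtain optimal die rolling with one honest player, for any number of players and faces, which Aharon and Silman left open.

For two outcomes we show that \emph{every} family of guarantees allowed by the product bound can be approached. This determines the possible tradeoffs for strong coin flipping with cheat detection, a question of Mochon. For six outcomes the same statement is false: we give a task for two players and a fair die that the product bound allows, but that every protocol misses by a constant. The obstruction comes from the non-amenability of the free group.

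Our protocols are obtained by duality, and we do not bound their number of rounds.
\end{abstract}

\section{Introduction}

A correlated equilibrium \cite{Aum74} lets the players of a game coordinate through a lottery over joint strategies. It can be fairer and more profitable than any Nash equilibrium, but somebody has to run the lottery. Dodis, Halevi and Rabin \cite{DHR00} showed that, under cryptographic assumptions, two computationally bounded players can run it themselves. Kerenidis and Zhang \cite{KZ11} considered unbounded players who have a quantum channel and who may reject the play at the end. Using Mochon's weak coin flipping \cite{Moc07}, they gave a protocol whose payoffs are essentially at least those of any given correlated equilibrium.

Their protocol needs something that the mediator does not need, namely the payoff functions. At each step it finds out which branch each player prefers, and it protects each player against that preference only. In many situations, however, the lottery is public and the preferences are private.

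Consider a couple who choose between two holiday destinations with a fair coin. One partner values the destinations at $4$ and $2$, and a quarrel at $0$, so honest play gives him $3$. If the other partner knows which destination he prefers, a weak coin flip holds him to about $3$. If she does not, she may use an optimal strong coin flip \cite{CK09}, in which neither outcome can be forced with probability above roughly $1/\sqrt2$. This guarantee bounds his payoff by $2+\sqrt2\approx3.41$, and it makes no use of his fear of being caught. The right answer for a protocol that treats the partners equally turns out to be $\sqrt{10}\approx3.16$. Moreover, one protocol gives the right answer for all valuations at the same time.

To describe the general problem, fix a distribution $p$ and a protocol in which $k$ honest players agree on a sample from $p$. The players speak in turns. A payoff function $u$ is nonnegative, and it is zero when an honest player aborts. Let $\val_i(u)$ be the largest expectation of $u$ that the other players can force on an honest Player $i$. Kitaev's argument \cite{Kit03,ABDR04} gives the \emph{product inequality}
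\begin{equation}\label{eq:kitaev}
\av_p[u_1\cdots u_k]\le\val_1(u_1)\cdots\val_k(u_k)\qquad\text{for all }u_1,\dots,u_k\ge0 .
\end{equation}
Which functions $\val_1,\dots,\val_k$ are possible? The inequality looks like H\"older's, and our main theorem says that H\"older's norms can be realized.

\begin{Thm}
Fix a distribution $p$ on a finite set, positive weights for the players that sum to $1$, and $\varepsilon>0$. There is a quantum protocol that samples $p$ exactly and in which, whenever the honest players have total weight $\theta>0$, the others obtain at most $(1+\varepsilon)(\av_p\,u^{1/\theta})^{\theta}$ for every payoff function $u$. Up to factors of $1+\varepsilon$, none of these bounds can be lowered while the others are kept.
\end{Thm}

For two players of equal weight, no event of probability $\mu$ can be forced with probability above $(1+\varepsilon)\sqrt\mu$. For a fair coin, the probabilities $q_0,q_1$ with which a cheater obtains the two outcomes satisfy $q_0^2+q_1^2\le\frac12(1+\varepsilon)^2$, so any noticeable bias is paid for by aborts. For a fair $d$-sided die and $k$ players, of whom $g$ are honest, no face can be forced with probability above $(1+\varepsilon)d^{-g/k}$. This is optimal whenever $g$ divides $k$.

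It is natural to guess that the product inequality is the only constraint on quantum sampling. We show that the guess is right for coins and wrong for dice.

\begin{Thm}
For a distribution on two outcomes and any number of players, a family of security guarantees can be approached by quantum protocols if and only if it satisfies the product inequality.
\end{Thm}

\begin{Thm}
For two players and a fair six-sided die, there are guarantees that satisfy the product inequality and that every quantum protocol misses by an absolute constant, whatever its number of rounds.
\end{Thm}

We now compare these results with earlier work. The protocol of \cite{KZ11} does not sample $p$ itself, since it skips the coin flip whenever the players prefer the same branch. Its analysis takes the cheater to try to win every flip. By \eqref{eq:kitaev}, its conclusion that the output distribution stays close to the honest one cannot extend to cheaters with arbitrary aims. We keep the extended game of \cite{KZ11} and replace its sampling procedure.

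The known optimal protocols bound the probability of each single outcome. Chailloux and Kerenidis \cite{CK09} treated a fair coin and two players, and H\"anggi and Wullschleger \cite{HW11} determined the possible values of the four forcing probabilities of a two-player coin. Aharon and Silman \cite{AS10} treated two-player dice, and $2m$ players with $d^m$ faces, and left the general case open. Ambainis, Buhrman, Dodis and R\"ohrig \cite{ABDR04} showed that the optimal forcing probability for a coin with $g$ honest players is $1-\Theta(g/k)$. Cheat detection and penalties for players with known preferences are studied in \cite{SR02,ABDR04,AMMS25}. Mochon \cite{Moc07} asked for the optimal strong coin flip with cheat detection, and pointed out the difficulty that several quantities must be bounded at the same time. For classical sampling with unbounded players, see \cite{GGL98}.

Our positive results use the point games and catalysts of Kitaev and Mochon \cite{Moc07,ACGKM16}, with many coordinates for each player. Mochon observed that the objects dual to point games are functions that are operator monotone in each player's variable. Instead of constructing a point game, we prove that all such functions satisfy a concavity inequality. The tools are classical: the convexity argument behind Bochner's tube theorem, and Epstein's method of deriving concavity from the sign of an imaginary part \cite{Eps73}. Complex analysis was applied to point games by Miller \cite{Mil20}, in order to prove a lower bound. We do not assume Mochon's theorem, which is a special case of Theorem 2.

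Three remarks delimit the results. First, the existence proof gives no bound on the number of rounds. Some inefficiency is unavoidable in Theorem 2, because weak coin flipping with bias $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ rounds \cite{Mil20,QG26}. Second, as in \cite{KZ11}, every player learns the whole sample, and the application to games relies on the checking stage. Third, we do not know whether the product inequality suffices for two players and three, four or five outcomes.

\section{Preliminaries}

\subsection{Game Theory}

A strategic game has $k\ge2$ players, a finite strategy set for each, and utility functions $u_1,\dots,u_k$ on joint strategies. It is \emph{normalized} if the utilities lie in $[0,1]$. A strategy profile is an \emph{$\varepsilon$-Nash equilibrium} if no player can gain more than $\varepsilon$ in expectation by deviating alone.

Throughout, $p$ is the distribution to be sampled and $S$ is its finite support. In a game, $p$ will typically be a correlated equilibrium, but we never need this. A \emph{payoff function} is a function $u:S\to[0,\infty)$, extended by $u(\bot)=0$. We write $\|u\|_q=(\av_p\,u^q)^{1/q}$ and $p_{\min}=\min_sp(s)$.

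\subsection{Cryptography}

We use the standard purified model of a finite protocol without simultaneous messages. Each player has a private register, and a message register is passed to whoever moves next. The registers have finite dimensions, which may change from round to round and are initially $1$. There are $n$ rounds in a fixed order, and every player moves at least once. In round $r$ the mover performs a measurement on his private register and the message. One outcome has a prescribed contraction $V_r$ as its Kraus operator. On the other outcome he aborts and outputs $\bot$. At the end, a Player $i$ who has not aborted applies a projective measurement $\{\Pi_{i,s}\}_{s\in S}$ to his private register. His output is denoted by $o_i$.

\begin{Def}
A protocol \emph{samples $p$} if, when all players are honest, nobody aborts and all output the same $s$, distributed according to $p$.

Let $H$ be a nonempty set of honest players. The others may collude and perform arbitrary quantum operations, and they control the message register between the moves of $H$. The \emph{outcome} is $s$ if all players in $H$ output $s$, and $\bot$ otherwise. We let $\val_H(u)$ be the supremum, over all such attacks, of the expectation of $u$ on the outcome, and we put $\val_i=\val_{\{i\}}$.
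\end{Def}

A \emph{certificate} for Player $i$ and $u$ is a sequence $X^0,\dots,X^n$ of positive semidefinite operators on his private register such that $X^n=\sum_su(s)\Pi_{i,s}$,
\[
X^{r-1}\ge V_r^*X^rV_r\ \text{ if he moves in round $r$},\qquad X^{r-1}=X^r\ \text{ otherwise}.
\]
Identity factors are omitted. The number $X^0$ is the \emph{value} of the certificate. The next proposition is Kitaev's argument; see \cite{ABDR04,Moc07,ACGKM16}.

\begin{Prop}\label{prop:kitaev}
(a) If each $i\in H$ has a certificate of value $c_i$ for $u_i$, then $\av\prod_{i\in H}u_i(o_i)\le\prod_{i\in H}c_i$ under every attack on $H$.

(b) If $u$ is strictly positive and $c>\val_i(u)$, then Player $i$ has a certificate of value $c$ for $u$ whose operators are positive definite.

(c) Under every attack on $H$, and for all payoff functions, $\av\prod_{i\in H}u_i(o_i)\le\prod_{i\in H}\val_i(u_i)$.
\end{Prop}

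\begin{proof}
For (a), take the expectation of $\bigotimes_{i\in H}X_i^r$ in the unnormalized state in which no honest player has aborted. The cheaters cannot change it, and an honest move cannot increase it.

For (b), Uhlmann's theorem shows that before each move of Player $i$ the cheaters can produce any state of his register and the message that has the right marginal on his register. Thus $\val_i(u)$ is the value of a semidefinite program. Its dual minimizes $X^0$ over certificates and is strictly feasible, so some certificate has $X^0<c$. Add $(c-X^0)I$ to all the operators that precede the player's last move.

Part (c) follows from (a), (b) and continuity.
\end{proof}

Taking $H$ to be the set of all players in (c) gives \eqref{eq:kitaev}. We may also apply \eqref{eq:kitaev} to any partition of the players into groups, by regarding each group as one player.

\begin{Def}
A \emph{guarantee} is a monotone, subadditive, positively homogeneous function $N$ on payoff functions with $N(1)=1$. Guarantees $N_1,\dots,N_k$ are \emph{achievable} for $p$ if for every $\varepsilon>0$ some protocol samples $p$ and has $\val_i\le(1+\varepsilon)N_i$ for all $i$. They satisfy the \emph{product inequality} if $\av_p\prod_iu_i\le\prod_iN_i(u_i)$ for all payoff functions $u_1,\dots,u_k$.
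\end{Def}

Each $\val_i$ is a guarantee, and achievable guarantees satisfy the product inequality.

Achievability can be checked on finite nets. Indeed, guarantees are $1$-Lipschitz in the supremum norm, and the product inequality implies $N_i(u)\ge\av_pu\ge p_{\min}\|u\|_\infty$. So if $\val_i\le(1+\eta)N_i$ on an $\eta$-net of $\{u\ge0:\|u\|_\infty=1\}$, then
\begin{equation}\label{eq:net}
\val_i(u)\le(1+3\eta/p_{\min})\,N_i(u)\qquad\text{for all }u\ge0 .
\end{equation}

We need two further known results. A function $f:(0,\infty)\to\R$ is \emph{operator monotone} if $f(W')\ge f(W)$ for all matrices $W'\ge W>0$.

\begin{Prop}[Loewner; see {\cite[Chapter V]{Bha97}}]\label{prop:loewner}
An operator monotone function is real analytic. It continues analytically to the upper half-plane, where its imaginary part is nonnegative.
\end{Prop}

\begin{Prop}[Kesten \cite{Kes59}]\label{prop:kesten}
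Let $\mathbb F_2$ be the free group on $g_1,g_2$, and let $\rho_j$ be right translation by $g_j$ on $\ell^2(\mathbb F_2)$. Then $\|\rho_1+\rho_1^*+\rho_2+\rho_2^*\|=2\sqrt3$. Hence $\sum_j\|\rho_j\omega-\omega\|^2\ge(4-2\sqrt3)\|\omega\|^2$ for all $\omega\in\ell^2(\mathbb F_2)$.
\end{Prop}

\section{The extended game}

We first state the main theorem in full and apply it to games. Its proof is in the next section.

\setcounter{Thm}{0}
\begin{Thm}\label{thm:main}
Let $p$ be a distribution with finite support, let $\theta_1,\dots,\theta_k>0$ have sum $1$, and put $\theta(H)=\sum_{i\in H}\theta_i$. For every $\varepsilon>0$ there is a protocol that samples $p$ and satisfies
\begin{equation}\label{eq:main}
\val_H(u)\le(1+\varepsilon)\|u\|_{1/\theta(H)}\qquad\text{for all }u\ge0
\end{equation}
and all nonempty $H$. Conversely, if a protocol samples $p$ and satisfies \eqref{eq:main} for a set $H$ with nonempty complement $H^c$, then $\val_{H^c}(u)\ge\|u\|_{1/\theta(H^c)}/(1+\varepsilon)$ for all $u\ge0$.
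\end{Thm}

The following game is the one of \cite{KZ11} when the fine $\Lambda\ge0$ is zero.

\begin{center}
\fbox{\begin{minipage}{6in}
{\bf Extended Game $Q_\Lambda$}
\begin{enumerate}
\item \textbf{Communication Stage}: The players exchange quantum messages in turns.
\item \textbf{Game Stage}: They choose their strategies in the original game.
\item \textbf{Checking Stage}: Having seen the joint strategy, each accepts or rejects. If all accept, they receive the original payoffs. Otherwise all receive $-\Lambda$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{Cor}
Fix the strategy sets, a distribution $p$ on joint strategies, weights $\theta_i$, a fine $\Lambda$ and $\varepsilon>0$. There is a strategy profile of $Q_\Lambda$, independent of the utilities, under which the joint strategy has distribution $p$ and all players accept. In every normalized game, if a nonempty set $H$ follows the profile, then each Player $j$ has expected payoff at most
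\[
\|u_j+\Lambda\|_{1/\theta(H)}-\Lambda+\varepsilon .
\]
For two players of equal weight, the profile is a $\big(\frac1{8\Lambda+4}+\varepsilon\big)$-Nash equilibrium for every normalized game.
\end{Cor}

\begin{proof}
The players run the protocol of Theorem \ref{thm:main} with error $\varepsilon/(1+\Lambda)$. A player whose output is $s$ plays his component of $s$, and accepts exactly when the joint strategy played is $s$. A player whose output is $\bot$ plays arbitrarily and rejects. Player $j$'s payoff plus $\Lambda$ is zero unless all of $H$ output the same $s$ and $s$ is played. Its expectation is therefore at most $\val_H(u_j+\Lambda)$, which gives the first bound.

For two players put $m=\av_pu_j$. Using $u_j^2\le u_j$, and then $\sqrt y\le\frac y{2b}+\frac b2$ with $b=\Lambda+\frac12$, we get
\[
\|u_j+\Lambda\|_2\le\sqrt{\Lambda^2+(2\Lambda+1)m}\le m+\Lambda+\frac1{8\Lambda+4}.
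\]
\end{proof}

\section{The Correlated Strategy Sampling procedure}\label{sec:proc}

Give each Player $i$ a finite family of strictly positive payoff functions $u_{i,t}$, $t\in T_i$, called his \emph{tests}. We assume that each player's tests separate the points of $S$. Let $T$ be the disjoint union of the $T_i$. A \emph{point} is a vector $z=(z_1,\dots,z_k)\in(0,\infty)^T$, where $z_i=(z_{i,t})_{t\in T_i}$. The point with all coordinates $1$ is $\one$, and an outcome $s$ gives the point $z(s)=(u_{i,t}(s))_{i,t}$. A \emph{configuration} is a finitely supported nonnegative measure on points, and $[z]$ is the unit mass at $z$.

A \emph{move} of Player $i$ is specified by coordinates $z_{-i}$ for the other players, a vector $\phi$ in a finite-dimensional space, and two families $(W'_t)_{t\in T_i}$ and $(W_t)_{t\in T_i}$ of positive definite matrices on that space. The matrices within each family commute, and $W'_t\ge W_t$ for every $t$. Let $\phi_a$ be the component of $\phi$ in the joint eigenspace of $(W_t)$ with eigenvalues $a=(a_t)$. Put
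\[
\alpha=\sum_a\|\phi_a\|^2\,[a,z_{-i}],
\]
and define $\phi'_a$ and $\alpha'$ from $(W'_t)$ in the same way. The move replaces a configuration $\alpha'+\nu$ by $\alpha+\nu$, for any configuration $\nu$. We write $\mu'\Rightarrow\mu$ if finitely many moves lead from $\mu'$ to $\mu$. This relation respects sums and positive multiples. One-dimensional moves show that we can \emph{lower} a point: $[z']\Rightarrow[z]$ whenever $z'\ge z$. Our moves run forwards in protocol time, which is opposite to the convention of \cite{Moc07}.

A real function $F$ on points is \emph{admissible} if no move increases its integral. Equivalently, $F(W',z_{-i})\ge F(W,z_{-i})$ for all $i$, $z_{-i}$ and families as above, where $F$ is applied to the joint eigenvalues.

Given a finite sequence of moves, label the basis of the message register by the points $z$ that occur, and the basis of Player $i$'s register by their components $z_i$. Define
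\[
\ket\mu=\sum_z\sqrt{\mu(z)}\,\ket{z_1}\cdots\ket{z_k}\ket z,\qquad X_{i,t}\ket{z_i}=z_{i,t}\ket{z_i}.
\]
The construction rests on three claims, which are proved in the subsections below.

\begin{Claim}\label{cl:move}
If a move of Player $i$ leads from $\mu'$ to $\mu$, there is a contraction $V$ on his register and the message such that $V\ket{\mu'}=\ket\mu$ and $V^*X_{i,t}V\le X_{i,t}$ for all $t\in T_i$.
\end{Claim}

\begin{Claim}\label{cl:dual}
Suppose that
\begin{equation}\label{eq:jensen}
\textstyle\sum_sp(s)F(z(s))\le F(\one)\qquad\text{for every admissible }F.
\end{equation}
Then $[\lambda^2\one]\Rightarrow\sum_sp(s)[z(s)/\lambda]$ for every $\lambda>1$.
\end{Claim}

For the third claim let
\[
\Delta=\Big\{\beta\in[0,\infty)^T:\ \sum_i\max_{t\in T_i}\beta_{i,t}\le\pi\Big\}.
\]
If $e$ is a real affine function that is positive on $[0,1]$, we extend $\log e$ to the upper half-plane by the principal branch. Its boundary value at a real $x$ has imaginary part $0$ if $e(x)>0$. If $e(x)<0$, the imaginary part is $\pi$ for $x<0$ and $-\pi$ for $x>1$.

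\begin{Claim}\label{cl:concave}
Let each coordinate of $\ell:[0,1]\to\R^T$ be a finite real linear combination of such functions $\log e$. Suppose that $\im\ell(x)\in\Delta$ for almost all $x<0$, and $-\im\ell(x)\in\Delta$ for almost all $x>1$. Then $F(\exp\ell(\zeta))$ is a concave function of $\zeta\in[0,1]$ for every admissible $F$. Here $\exp$ acts coordinatewise.
\end{Claim}

\begin{center}
\fbox{\begin{minipage}{6in}
{\bf Correlated Strategy Sampling Protocol}\\[1ex]
{\bf Parameters}: A distribution $p$, tests satisfying \eqref{eq:jensen}, a number $\lambda>1$, and a sequence of moves given by Claim \ref{cl:dual}.
\begin{enumerate}
\item Each player prepares his part of the product state $\ket{[\lambda^2\one]}$. The last to do so also prepares the message.
\item \textbf{for} each move, its player receives the message and performs the measurement given by the contraction of Claim \ref{cl:move}. He aborts if it fails.
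\item Player $i$ measures his register in the labelled basis. He outputs $s$ if the label is $z_i(s)/\lambda$, and aborts if there is no such $s$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Analysis}
The honest state is always $\ket\mu$ for a probability measure $\mu$, so honest players never abort. Each player's tests separate the outcomes, so the protocol samples $p$. The operator $X_{i,t}$, used throughout Step 2, gives a certificate of value $\lambda^2$ for $u_{i,t}/\lambda$. Hence, whenever \eqref{eq:jensen} holds,
\begin{equation}\label{eq:secure}
\val_i(u_{i,t})\le\lambda^3\qquad\text{for all $i$ and }t\in T_i .
\end{equation}

We now prove Theorem \ref{thm:main}. The guarantees $N_i=\|\cdot\|_{1/\theta_i}$ satisfy the product inequality, by H\"older's inequality. Take an $\eta$-net as in \eqref{eq:net}, with $\eta<1/2$, that consists of strictly positive functions. It separates the outcomes. Let Player $i$'s tests be its elements, rescaled so that $\|u_{i,t}\|_{1/\theta_i}=1$. For an admissible $F$ define
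\[
\Phi(w)=F\big((w_{i,t}^{\theta_i})_{i,t}\big),\qquad w\in(0,\infty)^T .
\]
Along a segment $w(\zeta)$, the function $\Phi$ equals $F(\exp\ell(\zeta))$ with $\ell_{i,t}=\theta_i\log w_{i,t}$. For almost all $x<0$ we have $\im\ell_{i,t}(x)\in\{0,\pi\theta_i\}$, so $\im\ell(x)\in\Delta$ because the weights sum to $1$. The case $x>1$ is symmetric. By Claim \ref{cl:concave}, $\Phi$ is concave. The vectors $w(s)=(u_{i,t}(s)^{1/\theta_i})_{i,t}$ have mean $\one$, so Jensen's inequality gives \eqref{eq:jensen}.

By \eqref{eq:secure} and \eqref{eq:net}, we can choose $\eta$ and $\lambda$ so that $\val_i\le(1+\varepsilon)^{1/k}\|\cdot\|_{1/\theta_i}$ for all $i$. Given $H$ and $u$, apply Proposition \ref{prop:kitaev}(c) to $u_i=u^{\theta_i/\theta(H)}$. When all of $H$ output $s$, the product of the $u_i(o_i)$ is $u(s)$, and otherwise it is nonnegative. Therefore
\[
\val_H(u)\le(1+\varepsilon)\prod_{i\in H}\big(\av_p\,u^{1/\theta(H)}\big)^{\theta_i}=(1+\varepsilon)\|u\|_{1/\theta(H)} .
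\]

For the converse, \eqref{eq:kitaev} for the groups $H$ and $H^c$ gives $\av_p[uv]\le(1+\varepsilon)\|v\|_{1/\theta(H)}\val_{H^c}(u)$ for all $v\ge0$. Choose $v$ to give equality in H\"older's inequality. This proves Theorem \ref{thm:main}.

The bound for dice in the introduction is the case of equal weights and an indicator function $u$. If $g$ divides $k$, then \eqref{eq:kitaev} for $k/g$ groups of size $g$ shows that $d^{-g/k}$ cannot be improved.

\subsection{Proof of Claim \ref{cl:move}}

By adding a common diagonal summand to $W'_t$ and $W_t$, and extending $\phi$, we may assume that $\alpha'$ and $\alpha$ contain all the mass of $\mu'$ and $\mu$ whose other coordinates are $z_{-i}$. Identify $\ket a\ket{a,z_{-i}}$ with $\ket a$, and write $X_t$ for $X_{i,t}$. Define isometries $E\ket a=\phi_a/\|\phi_a\|$ and $E'\ket a=\phi'_a/\|\phi'_a\|$ on the labels in the supports of $\alpha$ and $\alpha'$ respectively. Then $W_tE=EX_t$ and $W'_tE'=E'X_t$. The contraction $U=E^*E'$ maps $\sum_a\|\phi'_a\|\ket a$ to $E^*\phi=\sum_a\|\phi_a\|\ket a$, and
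\[
U^*X_tU=E'^*(EX_tE^*)E'\le E'^*W_tE'\le E'^*W'_tE'=X_t .
\]
Let $V$ act as $U$ on the domain of $E'$, as the identity on the vectors $\ket{y_i}\ket y$ with $y_{-i}\ne z_{-i}$, and as zero on all other basis vectors. Different blocks involve disjoint sets of basis vectors, both in the domain and in the range, and $X_t$ is diagonal. So $V$ has the required properties.

\subsection{Proof of Claim \ref{cl:dual}}

We first show that a small mass can be created or absorbed anywhere. For any points $y,z$ and all sufficiently small $\eta>0$,
\begin{equation}\label{eq:small}
[\lambda z]\ \Rightarrow\ (1-\eta)[z]+\eta[y]\ \Rightarrow\ [z/\lambda].
\end{equation}
Put $b=\eta^{1/k}$, $\phi=(\sqrt{1-b},\sqrt b)$ and $D_t=\mathrm{diag}(z_{i,t},y_{i,t})$. For small $b$ we have $\langle\phi,D_t\phi\rangle<\lambda z_{i,t}$ and $\langle\phi,D_t^{-1}\phi\rangle<\lambda/z_{i,t}$. Hence, for large $L$,
\[
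\lambda z_{i,t}\,\phi\phi^*+L(I-\phi\phi^*)\ \ge\ D_t\ \ge\ \frac{z_{i,t}}\lambda\,\phi\phi^*+\frac1L(I-\phi\phi^*).
\]
The second inequality is obtained by inverting the analogue of the first for $D_t^{-1}$. Each of the three families commutes. Using these moves for one player after another gives
\[
[\lambda z]\ \Rightarrow\ \textstyle\bigotimes_i\big((1-b)[z_i]+b[y_i]\big)\ \Rightarrow\ [z/\lambda].
\]
In the expansion of the product, the term $[y]$ has weight $\eta$. For the first relation in \eqref{eq:small}, use $\max(y,z)$ in place of $y$ and then lower points. For the second, lower points so as to reach the product with $\min(y,z)$ in place of $y$.

Let $\mathcal M$ be the real vector space of finitely supported signed measures of total mass zero. Let $\mathcal C\subseteq\mathcal M$ be the convex cone of finite sums of differences $\alpha'-\alpha$ coming from moves. It contains $e=[\lambda\one]-[\one]$. The first relation in \eqref{eq:small} with $z=\one$, and the second with $z=\lambda\one$, show that $e\pm\eta([y]-[\one])\in\mathcal C$ for small $\eta$. The measures $[y]-[\one]$ span $\mathcal M$, so $e$ is an algebraic interior point of $\mathcal C$.

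Put $P=\sum_sp(s)[z(s)]$, and suppose that $[\lambda\one]-P\notin\mathcal C$. By the Hahn--Banach theorem there is a nonzero linear functional $f$ on $\mathcal M$ with $f\ge0$ on $\mathcal C$ and $f([\lambda\one]-P)\le0$. Since $e$ is an interior point, $f(e)>0$. The function $F(z)=f([z]-[\one])$ is admissible, and
\[
\textstyle\sum_sp(s)F(z(s))\ge F(\lambda\one)=f(e)>0=F(\one).
\]
This contradicts \eqref{eq:jensen}.

Thus $[\lambda\one]-P=\sum_j(\alpha'_j-\alpha_j)$ for finitely many moves. With $\kappa=[\one]+\sum_j\alpha_j$ we get
\[
\textstyle[\lambda\one]+\kappa=P+[\one]+\sum_j\alpha'_j\ \Rightarrow\ P+\kappa .
\]
Scaling by $1/m$ and repeating $m$ times gives $[\lambda\one]+\kappa/m\Rightarrow P+\kappa/m$. Let $\hat\kappa$ be $\kappa$ normalized to mass $1$. We have obtained the middle step of
\[
[\lambda^2\one]\ \Rightarrow\ (1-\eta)[\lambda\one]+\eta\hat\kappa\ \Rightarrow\ (1-\eta)P+\eta\hat\kappa\ \Rightarrow\ \textstyle\sum_sp(s)[z(s)/\lambda]
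\]
for arbitrarily small $\eta$. The two outer steps are averages of finitely many instances of \eqref{eq:small}.

\subsection{Proof of Claim \ref{cl:concave}}

An admissible $F$ is nondecreasing, and it is continuous in each coordinate by Proposition \ref{prop:loewner}. These two properties make it continuous.

Concavity passes to pointwise limits, so we may regularize $F$. First substitute $(x+\eta)/(1+\eta x)$, with small $\eta>0$, for each coordinate $x$. This function is operator monotone and has range $(\eta,1/\eta)$, so the result is admissible and bounded. Next convolve $G(y)=F(\exp y)$ with a narrow Gaussian on $\R^T$. This averages $F$ over rescalings of the coordinates, so it preserves admissibility. We may therefore assume that $G$ is entire on $\mathbb C^T$, real on $\R^T$, and bounded on every set on which the imaginary part of the argument is bounded.

Consider
\[
A=\{\beta\in\R^T:\ \im G(y+\ii\beta)\ge0\text{ for all }y\in\R^T\}.
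\]
Let $B$ be a subset of one $T_i$, with indicator vector $1_B$. The function $w\mapsto G(y+(\log w)1_B)$ is operator monotone. To see this, use admissibility with $W_t=e^{y_t}W$ for $t\in B$ and $W_t=e^{y_t}I$ for $t\in T_i\setminus B$. Letting $w\to-1$ in Proposition \ref{prop:loewner} gives $\pi1_B\in A$.

The set $A$ is convex. Indeed, for $\beta,\beta'\in A$, the function $\omega\mapsto\im G(y+\ii\beta+\omega(\beta'-\beta))$ is bounded and harmonic on the strip $0\le\im\omega\le1$. It is nonnegative on both edges, and hence inside. Since $\Delta$ is the convex hull of the vectors $\pi1_B$, including $B=\emptyset$, we have $\Delta\subseteq A$.

Now put $g=G\circ\ell$. It is bounded and holomorphic in the upper half-plane, since $\im\ell$ is bounded. It continues analytically across $[0,1]$, where it is real. Almost everywhere we have $\im g(x)\ge0$ for $x<0$, and $\im g(x)\le0$ for $x>1$; the latter uses $G(\bar y)=\overline{G(y)}$. The bounded harmonic function $\im g$ is the Poisson integral of its boundary values. Taking the normal derivative at $\zeta\in(0,1)$ gives
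\[
g'(\zeta)=\frac1\pi\int_{-\infty}^0\frac{\im g(x)}{(\zeta-x)^2}\,dx+\frac1\pi\int_1^\infty\frac{\im g(x)}{(x-\zeta)^2}\,dx .
\]
Both terms are nonincreasing in $\zeta$, so $g$ is concave.

\section{All guarantees for a coin}

\begin{Thm}\label{thm:coin}
Let $p$ have support $\{0,1\}$. Guarantees $N_1,\dots,N_k$ are achievable for $p$ if and only if they satisfy the product inequality.
\end{Thm}

The function $\val_i$ is the support function of the set of pairs $(q_0,q_1)$ of output probabilities that can be forced on Player $i$. So the theorem describes the whole tradeoff between bias and detection. Weak coin flipping is the case $N_1(u)=\max\{\av_pu,u(1)\}$, $N_2(u)=\max\{\av_pu,u(0)\}$.

\medskip
\begin{proof}
Necessity follows from \eqref{eq:kitaev}. For sufficiency, write payoff functions as pairs $(u(0),u(1))$, and fix $\delta\ne0$ and a positive integer $M$. Put
\[
\varphi(\sigma)=\log\big(p(0)+p(1)e^\sigma\big),\qquad n_i(m)=\log N_i(1,e^{m\delta}).
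\]
Then $\varphi(0)=n_i(0)=0$, and the product inequality gives $\varphi(\delta\sum_im_i)\le\sum_in_i(m_i)$.

A \emph{schedule} is a sequence of length $kM$ in which each player occurs $M$ times. Position $j$ has cost $c_j=\varphi(j\delta)-\varphi((j-1)\delta)$. Let $B_{i,m}$ be the set of the first $m$ positions of Player $i$. We claim that some random schedule satisfies
\begin{equation}\label{eq:sched}
\av\sum_{j\in B_{i,m}}c_j\le n_i(m)\qquad\text{for all $i$ and }1\le m\le M .
\end{equation}
By the minimax theorem, it suffices to satisfy each combination of these inequalities, with weights $w_{i,m}\ge0$, by a single schedule. We use the usual greedy rule. Put $\bar w_{i,m}=\sum_{m'\ge m}w_{i,m'}$, and list the pairs $(i,m)$ by decreasing $\bar w_{i,m}$, breaking ties by increasing $m$. Let $m_i(\tau)$ be the number of $m$ with $\bar w_{i,m}>\tau$. The pairs with $\bar w_{i,m}>\tau$ occupy the first $\sum_im_i(\tau)$ positions, so
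\[
\sum_{i,m}w_{i,m}\sum_{j\in B_{i,m}}c_j=\int_0^\infty\varphi\Big(\delta\sum_im_i(\tau)\Big)d\tau\le\int_0^\infty\sum_in_i(m_i(\tau))\,d\tau=\sum_{i,m}w_{i,m}n_i(m).
\]
This proves \eqref{eq:sched}.

Let $q_{i,m,j}$ be the probability that $j\in B_{i,m}$. Each position belongs to one player, so $\sum_i\max_mq_{i,m,j}=1$. Define
\[
e_j(\zeta)=\big(1+\zeta(e^{j\delta}-1)\big)e^{-\varphi(j\delta)},\qquad
\ell_{i,m}(\zeta)=\sum_{j=1}^{kM}q_{i,m,j}\big(\log e_j(\zeta)-\log e_{j-1}(\zeta)\big).
\]
Direct substitution and \eqref{eq:sched} give
\begin{equation}\label{eq:ends}
\ell_{i,m}(p(1))=0,\qquad\ell_{i,m}(0)\ge-n_i(m),\qquad\ell_{i,m}(1)-\ell_{i,m}(0)=m\delta .
\end{equation}

Suppose that $\delta>0$. For $x>1$ all the $e_j(x)$ are positive, so $\im\ell(x)=0$. For $x<0$, the number $1+x(e^{j\delta}-1)$ decreases with $j$, so it changes sign at most once. Apart from finitely many $x$, the vector $\im\ell(x)$ is therefore zero or equal to $(\pi q_{i,m,j})_{i,m}$ for one $j$. In both cases it lies in $\Delta$. For $\delta<0$ the same reasoning gives $\im\ell(x)=0$ for $x<0$, and $-\im\ell(x)\in\Delta$ for almost all $x>1$.

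Carry out the construction for both $\delta$ and $-\delta$, and let $T_i$ index both families of functions $\ell_{i,m}$. The combined curve satisfies the hypothesis of Claim \ref{cl:concave}, because on each half-line only one family has a nonzero imaginary part. Take as tests $u_{i,t}(s)=\exp\ell_{i,t}(s)$ for $s\in\{0,1\}$. Concavity at $\zeta=p(1)$ is exactly \eqref{eq:jensen}. By \eqref{eq:secure} and \eqref{eq:ends}, the protocol of Section \ref{sec:proc} has
\[
\val_i(1,e^{m\delta})\le\lambda^3N_i(1,e^{m\delta})\qquad\text{for }1\le|m|\le M .
\]
After normalization, these payoff functions form an arbitrarily fine net when $|\delta|$ is small and $M|\delta|$ is large. Now apply \eqref{eq:net}.
\end{proof}

\section{An impossible die}

Let $p$ be uniform on $\mathbb Z_6$. Let $\mathcal X$ consist of the three payoff functions
\[
(2,2,1,0,0,1),\qquad(0,1,2,2,1,0),\qquad(1,0,0,1,2,2).
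\]
Let $\mathcal Y$ consist of the five functions $1_C/p(C)$, where $C$ is a residue class modulo $2$ or modulo $3$. All eight have mean $1$. We would like Player 2 to be unable to raise the expectation of any function in $\mathcal X$, and Player 1 to be unable to raise the probability of any residue class.

Put $\chi(s)=e^{\ii\pi s/3}$. The complex span of $\mathcal X$ has the basis $1,\chi,\chi^{-1}$, and that of $\mathcal Y$ has the basis $1,\chi^2,\chi^{-2},\chi^3$. Hence $\av_p[xy]=1$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Define
\[
N_1(u)=\min\Big\{\sum_{x\in\mathcal X}c_x:\ c_x\ge0,\ u\le\sum_{x\in\mathcal X}c_xx\Big\},
\]
and define $N_2$ from $\mathcal Y$ in the same way. These are guarantees, they equal $1$ on $\mathcal X$ and on $\mathcal Y$ respectively, and they satisfy the product inequality.

\begin{Thm}\label{thm:die}
There is an absolute constant $\varepsilon_0>0$ such that every two-player protocol that samples the uniform distribution on $\mathbb Z_6$ has $\val_1(x)>1+\varepsilon_0$ for some $x\in\mathcal X$, or $\val_2(y)>1+\varepsilon_0$ for some $y\in\mathcal Y$. In particular, $N_1,N_2$ satisfy the product inequality and are not achievable.
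\end{Thm}

The idea is to combine Player 1's certificates with coefficients that are operators on an auxiliary Hilbert space $\mathcal K$. In a nearly perfect protocol, Player 2's certificates must then imitate these operators, although they do not act on $\mathcal K$. This is impossible for translations of a free group. We use the following form of the monotonicity of Schur complements.

\begin{Claim}\label{cl:schur}
Let $a$ range over a finite set. Let $\Theta_a$ be bounded, positive, invertible operators on $\mathcal K$, and let $X_a,X'_a$ be positive definite matrices with $\Omega_a=X'_a-V^*X_aV\ge0$. For a tuple of vectors $f=(f_a)$ put
\[
\Gamma_X(f)=\Big\|\Big(\sum_a\Theta_a\otimes X_a\Big)^{-1/2}\sum_aX_af_a\Big\|^2 .
\]
Then the quadratic form
\[
D(f)=\Gamma_X(Vf)-\Gamma_{X'}(f)+\sum_a\langle f_a,(\Theta_a^{-1}\otimes\Omega_a)f_a\rangle
\]
is nonnegative, and it vanishes on every tuple of the form $f_a=\Theta_ag$.
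\end{Claim}

\begin{proof}
Completing the square shows that $M_X(f)=\sum_a\langle f_a,(\Theta_a^{-1}\otimes X_a)f_a\rangle-\Gamma_X(f)$ satisfies
\[
M_X(f)=\min_g\sum_a\big\langle\Theta_a^{-1}f_a-g,\ (\Theta_a\otimes X_a)(\Theta_a^{-1}f_a-g)\big\rangle .
\]
If $g$ attains the minimum for $M_{X'}(f)$, then using $Vg$ gives $0\le M_X(Vf)\le M_{X'}(f)$. Now $D(f)=M_{X'}(f)-M_X(Vf)$, and $M_{X'}(f)=0$ when $f_a=\Theta_ag$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:die}}

Suppose that a protocol has $\val_1\le1+\varepsilon$ on $\mathcal X$ and $\val_2\le1+\varepsilon$ on $\mathcal Y$, where $\varepsilon>0$ is small. All constants in $O(\cdot)$ below are absolute. In particular, they do not depend on the number of rounds or on the dimensions.

\paragraph{Normalizing the certificates}
The function $1$ lies in the relative interior of the convex hull of $\mathcal X$, and of that of $\mathcal Y$. So we can fix strictly positive bases $x_1,x_2,x_3$ and $y_1,\dots,y_4$ of the two spans, lying in these hulls, such that each basis has average $1$. By convexity and Proposition \ref{prop:kitaev}(b), they have positive definite certificates $X_a^r$ and $Y_b^r$ of value $c=1+2\varepsilon$. Extend these by complex linearity to $X^r(x)$ and $Y^r(y)$, for $x$ and $y$ in the two spans.

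Let $\psi_r$ be the honest state after round $r$, and put $A_r=X^r(1)^{1/2}$ and $B_r=Y^r(1)^{1/2}$. Replace $X^r(x)$ by $A_r^{-1}X^r(x)A_r^{-1}$, replace $Y^r(y)$ by $B_r^{-1}Y^r(y)B_r^{-1}$, and replace $\psi_r$ by $A_rB_r\psi_r$. Replace $V_r$ by $A_rV_rA_{r-1}^{-1}$ or by $B_rV_rB_{r-1}^{-1}$, according to who moves. The certificate inequalities and the relation $\psi_r=V_r\psi_{r-1}$ are preserved. The state and the certificates at time $n$ are unchanged. Now
\[
X^r(1)=I,\quad Y^r(1)=I,\quad0<X_a^r\le3I,\quad0<Y_b^r\le4I,\quad X^0(x)=\av_px,\quad\|\psi_0\|=c .
\]

The \emph{slack operators} of round $r$ are $X_a^{r-1}-V_r^*X_a^rV_r$ if Player 1 moves, and $Y_b^{r-1}-V_r^*Y_b^rV_r$ otherwise. They are positive semidefinite and have average $I-V_r^*V_r$, so each is at most $4(I-V_r^*V_r)$. Put
\[
d_r=\langle\psi_{r-1},(I-V_r^*V_r)\psi_{r-1}\rangle\ge0,\qquad\text{so that}\quad\sum_rd_r=c^2-1=O(\varepsilon).
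\]
Let $v\in\mathcal K$ be a unit vector. Suppose that $f$ is obtained from $v\otimes\psi_{r-1}$ by an operator of norm $O(1)$ that acts only on $\mathcal K$ and on the register of the player who is not moving. That operator commutes with $I-V_r^*V_r$. Hence
\begin{equation}\label{eq:slack}
\langle f,\Omega f\rangle=O(d_r)\qquad\text{for every slack operator $\Omega$ of round }r .
\end{equation}

\paragraph{Operator coefficients}
Take $\mathcal K=\ell^2(\mathbb F_2)$. For $j=1,2$, write left translation by $g_j$ as $e^{\ii h_j}$, where $h_j$ is a self-adjoint Borel function of that translation with $\|h_j\|\le\pi$. The $h_j$ commute with right translations. Put
\[
\gamma=\varepsilon^{1/4},\qquad\tau=\gamma(h_1+\ii h_2).
\]
Define self-adjoint operators $\Theta_1,\Theta_2,\Theta_3$ by the identity $\sum_ax_a(s)\Theta_a=I+\chi(s)\tau+\chi^{-1}(s)\tau^*$. Then $\Theta_a=I/3+O(\gamma)\ge I/4$, and
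\[
R_r=\sum_a\Theta_a\otimes X_a^r=I+O(\gamma).
\]

For each round $r$ of Player 1, let $D_r$ be the positive operator of the form in Claim \ref{cl:schur}, with $X'=X^{r-1}$, $X=X^r$ and $V=V_r$. It acts on $\mathcal K$, on $\mathbb C^3$, on Player 1's register and on the message. Define, with direct sums over these rounds,
\[
J(x_a)v=\bigoplus_rD_r^{1/2}\big(v\otimes\ket a\otimes\psi_{r-1}\big),\qquad Y(y)=\bigoplus_rY^{r-1}(y),
\]
and extend $J(x)$ linearly in $x$. Thus $J(x)$ maps $\mathcal K$ to $\mathcal K\otimes\mathcal H$ for a finite-dimensional space $\mathcal H$, and $Y(y)$ acts on $\mathcal H$ alone. Each $D_r$ commutes with right translations, so
\begin{equation}\label{eq:equiv}
J(x)\rho_j=(\rho_j\otimes I)J(x).
\end{equation}
Write $J_0=J(1)$ and $J_\pm=J(\chi^{\pm1})$. The last assertion of Claim \ref{cl:schur} gives $\sum_aJ(x_a)\Theta_a=0$, that is,
\begin{equation}\label{eq:kernel}
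J_0=-J_+\tau-J_-\tau^* .
\end{equation}

\paragraph{A telescoping estimate}
For complex coefficients $l_{ab}=O(1)$ and a unit vector $v\in\mathcal K$, consider
\[
Q_r=\Big\|R_r^{-1/2}\Big(v\otimes\sum_{a,b}l_{ab}X_a^rY_b^r\psi_r\Big)\Big\|^2 .
\]
In a round of Player 1, put $f_a=v\otimes\sum_bl_{ab}Y_b^{r-1}\psi_{r-1}$. Then $Q_{r-1}=\Gamma_{X^{r-1}}(f)$ and $Q_r=\Gamma_{X^r}(V_rf)$. By \eqref{eq:slack} and $\Theta_a^{-1}\le4I$,
\[
Q_r-Q_{r-1}=\langle f,D_rf\rangle+O(d_r).
\]
Since $Y_b^{r-1}$ commutes with $D_r$, the terms $\langle f,D_rf\rangle$ add up to $\|\sum_{a,b}l_{ab}Y(y_b)J(x_a)v\|^2$.

In a round of Player 2, put $f_b=R_{r-1}^{-1/2}(v\otimes\sum_al_{ab}X_a^{r-1}\psi_{r-1})$. Apply Claim \ref{cl:schur} to the $Y_b$, with all four coefficients equal to $I/4$. Since $Y^{r-1}(1)=I$ and $Y^r(1)=I$, we have $Q_{r-1}=\Gamma_{Y^{r-1}}(f)$ and $Q_r=\Gamma_{Y^r}(V_rf)$. By \eqref{eq:slack}, $Q_r-Q_{r-1}\ge-O(d_r)$. Summing over all rounds gives
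\begin{equation}\label{eq:tele}
\Big\|\sum_{a,b}l_{ab}Y(y_b)J(x_a)v\Big\|^2\le Q_n-Q_0+O(\varepsilon).
\end{equation}

We draw two conclusions. First, honest outputs agree, so $X^n(x)Y^n(y)\psi_n$ depends only on the pointwise product $xy$. If $xy=x'y'$, the coefficients of $x\otimes y-x'\otimes y'$ therefore give $Q_n=0$. For characters $x,x'\in\{1,\chi^{\pm1}\}$ and $y,y'\in\{1,\chi^{\pm2},\chi^3\}$ we obtain
\begin{equation}\label{eq:rel}
xy=x'y'\quad\Longrightarrow\quad\|Y(y)J(x)-Y(y')J(x')\|=O(\sqrt\varepsilon)=O(\gamma^2).
\end{equation}

Second, take the coefficients of $\chi^{\pm1}\otimes1$. In a round of Player 2 the four vectors $f_b$ are now equal. If $f$ is their sum, then $Q_{r-1}=\|f\|^2$ and $Q_r=\|V_rf\|^2$, and these differ by $O(d_r)$. So \eqref{eq:tele} is an equality up to $O(\varepsilon)$. Here $Q_0=0$ because $\av_p\chi=0$, and $Q_n=1+O(\gamma)$ because $X^n(\chi)$ is unitary. Hence
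\begin{equation}\label{eq:norm}
\|J_\pm v\|^2=1+O(\gamma)\qquad\text{for every unit vector }v .
\end{equation}

\paragraph{The contradiction}
Put $W=Y(\chi^2)$ and $Z=Y(\chi^3)$. Both have norm $O(1)$, and $W^*=Y(\chi^{-2})$ and $Z^*=Z$. Write $\approx$ for equality up to $O(\gamma^2)$ in operator norm. Since $\chi^6=1$, \eqref{eq:rel} gives
\[
WJ_-\approx J_+,\quad W^*J_+\approx J_-,\quad ZJ_-\approx WJ_0,\quad ZJ_+\approx W^*J_0,\quad WJ_+\approx ZJ_0\approx W^*J_- .
\]
By \eqref{eq:kernel} and \eqref{eq:norm}, $J_0=O(\gamma)$. The last relation then shows that $WJ_+$ and $W^*J_-$ are $O(\gamma)$, so $WJ_+\tau\approx0$ and $W^*J_-\tau^*\approx0$. Using \eqref{eq:kernel} again, we get
\[
W^*J_0\approx-W^*J_+\tau\approx-J_-\tau,\qquad WJ_0\approx-WJ_-\tau^*\approx-J_+\tau^* .
\]
It follows that
\[
ZWJ_-\approx ZJ_+\approx-J_-\tau,\qquad W^*ZJ_-\approx-W^*J_+\tau^*\approx-J_-\tau^* .
\]
Write $-ZW/\gamma=C_1+\ii C_2$, with $C_1,C_2$ self-adjoint operators on $\mathcal H$. Dividing the last two relations by $\gamma$, and taking their sum and difference, gives $\|C_jJ_--J_-h_j\|=O(\gamma)$. Therefore
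\[
e^{\ii C_j}J_--J_-e^{\ii h_j}=\ii\int_0^1e^{\ii tC_j}\,(C_jJ_--J_-h_j)\,e^{\ii(1-t)h_j}\,dt=O(\gamma).
\]

Let $v_0\in\mathcal K$ be the basis vector of the identity element, and put $\xi=J_-v_0$. Left and right translation by $g_j$ agree on $v_0$. By \eqref{eq:equiv},
\[
\|(I\otimes e^{\ii C_j})\xi-(\rho_j\otimes I)\xi\|=O(\gamma)\qquad(j=1,2).
\]
Regard $\xi$ as a function from $\mathbb F_2$ to $\mathcal H$, and put $\omega(g)=\|\xi(g)\|$. The unitary $e^{\ii C_j}$ preserves each of these norms, so the triangle inequality gives $\|\rho_j\omega-\omega\|=O(\gamma)$. On the other hand, $\|\omega\|^2=1+O(\gamma)$ by \eqref{eq:norm}. When $\varepsilon$ is below an absolute constant, this contradicts Proposition \ref{prop:kesten}, and Theorem \ref{thm:die} follows.

\end{document}
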